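# A Short Proof of the Prewhitening-Induced Bound on the Identification Error in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Lathauwer, De Moor and Vandewalle determined the smallest Frobenius-norm error with which a full column rank mixing matrix can be identified after a given prewhitening, when the number of sources is estimated correctly. They compared this error with the error in the singular values and characterized equality. Their proof quotes a singular value inequality together with its equality case. We give a short, self-contained proof of the whole theorem, including complex rectangular mixtures and repeated eigenvalues. One induction on the rank yields both the inequality and its equality case. The only tools are the eigenvalue and singular value decompositions and the Cauchy–Schwarz inequality. For square mixtures, we also derive the first-order error bound directly.**

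***Index Terms*—Eigenvalue decomposition (EVD), independent component analysis (ICA), prewhitening, singular value decomposition (SVD), trace inequality.**

## I. Introduction

Consider the independent component analysis (ICA) model

$$Y=\mathbf MX+N=\tilde Y+N \tag{1}$$

with $I$ independent zero-mean sources $X$, $J\geqslant I$ observations $Y$, and noise $N$ that is uncorrelated with the sources. The mixing matrix $\mathbf M\in\mathbb C^{J\times I}$ has rank $I$. A prewhitening-based algorithm estimates $\mathbf M$ up to a unitary factor from the covariance of $\tilde Y$, and determines this factor afterwards.

De Lathauwer, De Moor and Vandewalle [1, Th. 2] found the best accuracy that remains possible after the first step. The first part of their theorem is a Procrustes problem [2], whose optimal value is also known as the Bures–Wasserstein distance [3]. The difficulty lies in the second part, which compares this value with the error in the singular values and says when the two coincide. This part is quoted in [1, Lemma 1] from [4]. It is a form of von Neumann's trace inequality [5] with its equality case.

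Several proofs of that inequality are known. The one in [4] establishes inequalities for products of singular values and passes to sums by majorization. Von Neumann solved an extremal problem over unitary matrices. Mirsky [6] used doubly stochastic matrices, and Léka [7] used the extreme points of certain norm balls. The shortest proofs that we know write both matrices as sums of nested projectors, or layers. This idea appears in Grigorieff [8] and, recently, in Bourin and Zhang [9, Cor. 3.8, Lemma 3.9]. The equality case takes further work. Treatments of it are given by Lewis [10], Miranda [11], Carlsson [12] and Younes [13, Sec. 2.2].

Our proof is closest to [8] and [9], and the use of layers comes from that approach. We remove just one layer, *from the matrix of larger rank*. With this choice, the only estimate needed is that a projector does not lengthen a vector, and the equality case follows in the same induction step. We are not aware of an earlier proof arranged in this way. The inequality and the equality condition themselves are not new.

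Section II fixes the setting. Section III contains the complete proof of [1, Th. 2] and compares it with the earlier arguments. Section IV is independent of Section III and treats small errors for $I=J$.

### A. Notation

As in [1], we use lower case letters for scalars, italic capitals for vectors and bold capitals for matrices, except that $I$ and $J$ are dimensions. A matrix $\mathbf U$ has columns $U_i$, entries $u_{ij}$ and conjugate transpose $\mathbf U^H$. The identity matrix is $\mathbf I$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Singular values, and eigenvalues of Hermitian matrices, are listed in nonincreasing order.

## II. Prewhitening-Based ICA

Normalize the sources to unit variance. The SVD of the mixing matrix and the EVD of the signal covariance are then

$$\mathbf M=\mathbf E\mathbf D\mathbf Q^H,\qquad \mathbf C_{\tilde Y}=\mathbf M\mathbf M^H=\mathbf E\mathbf D^2\mathbf E^H. \tag{2}$$

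As in [1], the number of sources is assumed to be estimated correctly, so that the estimates have the form

$$\hat{\mathbf M}=\hat{\mathbf E}\hat{\mathbf D}\hat{\mathbf Q}^H,\qquad \hat{\mathbf C}_{\tilde Y}=\hat{\mathbf E}\hat{\mathbf D}^2\hat{\mathbf E}^H. \tag{3}$$

Here $\mathbf E,\hat{\mathbf E}\in\mathbb C^{J\times I}$ have orthonormal columns, $\mathbf D,\hat{\mathbf D}$ are diagonal with positive nonincreasing diagonal entries, and $\mathbf Q,\hat{\mathbf Q}\in\mathbb C^{I\times I}$ are unitary. The prewhitening fixes $\hat{\mathbf E}$ and $\hat{\mathbf D}$ and leaves $\hat{\mathbf Q}$ free.

Following [1], we say that the eigenvectors are *correctly estimated* if

$$\hat{\mathbf E}\mathbf W_1=\mathbf E\mathbf W_2 \tag{4}$$

for block-diagonal unitary matrices $\mathbf W_1$ and $\mathbf W_2$ whose blocks correspond to the groups of equal diagonal entries of $\hat{\mathbf D}$ and $\mathbf D$, respectively. Since $(\mathbf D\mathbf W-\mathbf W\mathbf D)_{ij}=(d_{ii}-d_{jj})w_{ij}$, this block structure means exactly that $\mathbf W_1$ commutes with $\hat{\mathbf D}$ and $\mathbf W_2$ with $\mathbf D$.

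Let $\mathbf R$ and $\hat{\mathbf R}$ be arbitrary square roots of the two covariances, i.e., $\mathbf R\mathbf R^H=\mathbf C_{\tilde Y}$ and $\hat{\mathbf R}\hat{\mathbf R}^H=\hat{\mathbf C}_{\tilde Y}$. The product $\hat{\mathbf R}^H\mathbf R$ has rank at most $I$. We denote its $I$ largest singular values by $s_{ii}$. They do not depend on the choice of the roots, because the nonzero $s_{ii}^2$ are the nonzero eigenvalues of $\hat{\mathbf R}^H\mathbf C_{\tilde Y}\hat{\mathbf R}$, and hence of $\mathbf C_{\tilde Y}\hat{\mathbf C}_{\tilde Y}$.

## III. Bound on Identification Error

We start with the induction.

*Lemma 1:* Let $\mathbf A,\mathbf B\in\mathbb C^{J\times J}$ be Hermitian positive semidefinite, with eigenvalues $a_1\geqslant\dots\geqslant a_J$ and $b_1\geqslant\dots\geqslant b_J$, and let $\mathbf Z$ be unitary. Then

$$\operatorname{Re}\operatorname{trace}(\mathbf Z\mathbf A\mathbf B)\leqslant\sum_i a_ib_i. \tag{5}$$

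If equality holds, there is an orthonormal basis $F_1,\dots,F_J$ such that

$$\mathbf A=\sum_i a_iF_iF_i^H,\qquad \mathbf B=\sum_i b_iF_iF_i^H. \tag{6}$$

*Proof:* We use induction on $\operatorname{rank}\mathbf A+\operatorname{rank}\mathbf B$. Replacing $(\mathbf Z,\mathbf A,\mathbf B)$ by $(\mathbf Z^H,\mathbf B,\mathbf A)$ changes neither side of (5), so we may assume that $r=\operatorname{rank}\mathbf A\geqslant\operatorname{rank}\mathbf B$. The case $r=0$ is trivial.

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf A$. The matrix $\mathbf A'=\mathbf A-a_r\mathbf P$ is positive semidefinite and has rank less than $r$. Its eigenvalues $a_i'$ are $a_1-a_r,\dots,a_r-a_r$, followed by zeros. Write $\mathbf B=\sum_{i\leqslant r}b_iU_iU_i^H$ with orthonormal $U_i$. By the induction hypothesis and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\operatorname{Re}\operatorname{trace}(\mathbf Z\mathbf A\mathbf B)
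&=\operatorname{Re}\operatorname{trace}(\mathbf Z\mathbf A'\mathbf B)+a_r\sum_{i\leqslant r}b_i\operatorname{Re}(U_i^H\mathbf Z\mathbf PU_i)\\
&\leqslant\sum_{i\leqslant r}(a_i-a_r)b_i+a_r\sum_{i\leqslant r}b_i\|\mathbf PU_i\|\;\leqslant\;\sum_i a_ib_i.
\end{aligned} \tag{7}$$

Suppose that equality holds throughout. Then $\|\mathbf PU_i\|=1$ whenever $b_i>0$, so the range of $\mathbf B$, like that of $\mathbf A'$, lies in the range of $\mathbf A$. Equality also holds for the pair $\mathbf A',\mathbf B$, which by induction has a basis as in (6). The vectors $F_i$ with $a_i'+b_i>0$ come first and lie in the range of $\mathbf A$. The others have coefficient zero in both sums, so we may rechoose them to make $F_1,\dots,F_r$ span that range. Then $\mathbf P=\sum_{i\leqslant r}F_iF_i^H$, and $\mathbf A=\mathbf A'+a_r\mathbf P=\sum_i a_iF_iF_i^H$. ∎

We can now prove the main result of [1].

*Theorem 2 ([1, Th. 2]):* In the setting of Section II, every unitary $\hat{\mathbf Q}$ satisfies

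$$\|\mathbf M-\hat{\mathbf M}\|^2\geqslant\sum_i(d_{ii}^2+\hat d_{ii}^2-2s_{ii}) \tag{8}$$

$$\geqslant\sum_i(d_{ii}-\hat d_{ii})^2 \tag{9}$$

$$\geqslant0. \tag{10}$$

The right-hand side of (8) does not depend on $\hat{\mathbf Q}$ and is attained for some $\hat{\mathbf Q}$. It is therefore the minimal squared error for the given prewhitening. Equality holds in (9) iff the eigenvectors are correctly estimated in the sense of (4). Equality holds in (10) iff the eigenvalues are correctly estimated.

*Proof:* The first part is the usual Procrustes computation [2], [3]. Take the square roots $\hat{\mathbf E}\hat{\mathbf D}$ and $\mathbf M$, and an SVD $\hat{\mathbf D}\hat{\mathbf E}^H\mathbf M=\mathbf U\mathbf S\mathbf V^H$. Then $\hat{\mathbf M}^H\mathbf M=\hat{\mathbf Q}\mathbf U\mathbf S\mathbf V^H$, and

$$\|\mathbf M-\hat{\mathbf M}\|^2=\sum_i\left(d_{ii}^2+\hat d_{ii}^2-2s_{ii}\operatorname{Re}(V_i^H\hat{\mathbf Q}U_i)\right). \tag{11}$$

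Each real part is at most 1, and all of them equal 1 for $\hat{\mathbf Q}=\mathbf V\mathbf U^H$. This proves (8) and its attainment.

Next take the Hermitian square roots $\mathbf A=\hat{\mathbf E}\hat{\mathbf D}\hat{\mathbf E}^H$ and $\mathbf B=\mathbf E\mathbf D\mathbf E^H$, and a full SVD $\mathbf A\mathbf B=\tilde{\mathbf U}\tilde{\mathbf S}\tilde{\mathbf V}^H$. Lemma 1 with $\mathbf Z=\tilde{\mathbf V}\tilde{\mathbf U}^H$ gives

$$\sum_i s_{ii}=\operatorname{trace}(\mathbf Z\mathbf A\mathbf B)\leqslant\sum_i\hat d_{ii}d_{ii} \tag{12}$$

which is (9).

If equality holds, the lemma supplies $\mathbf F=[F_1\dots F_I]$, with orthonormal columns, such that

$$\mathbf F\hat{\mathbf D}\mathbf F^H=\hat{\mathbf E}\hat{\mathbf D}\hat{\mathbf E}^H,\qquad \mathbf F\mathbf D\mathbf F^H=\mathbf E\mathbf D\mathbf E^H. \tag{13}$$

Thus $\mathbf F$, $\hat{\mathbf E}$ and $\mathbf E$ have the same range, and $\mathbf F=\hat{\mathbf E}\mathbf W_1=\mathbf E\mathbf W_2$ with $\mathbf W_1,\mathbf W_2$ unitary. Substitution in (13) shows that $\mathbf W_1$ commutes with $\hat{\mathbf D}$ and $\mathbf W_2$ with $\mathbf D$, as (4) requires. Conversely, (4) implies

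$$\hat{\mathbf D}\hat{\mathbf E}^H\mathbf E\mathbf D=\hat{\mathbf D}\mathbf W_1\mathbf W_2^H\mathbf D=\mathbf W_1(\hat{\mathbf D}\mathbf D)\mathbf W_2^H$$

so that $s_{ii}=\hat d_{ii}d_{ii}$ and (12) is an equality.

Finally, the sum of squares in (9) is nonnegative and vanishes iff $\hat{\mathbf D}=\mathbf D$. ∎

The saving comes from the choice $\operatorname{rank}\mathbf A\geqslant\operatorname{rank}\mathbf B$. For a general layer $\mathbf P$ of rank $k$, one needs the Ky Fan type estimate

$$\operatorname{Re}\operatorname{trace}(\mathbf Z\mathbf P\mathbf B)\leqslant b_1+\dots+b_k.$$

When $k<\operatorname{rank}\mathbf B$, this requires an argument of its own. In our induction that case never occurs, and the estimate holds term by term.

The layer proofs instead decompose both matrices. They bound the contribution of every pair of layers, according to which has the smaller rank, and reassemble the double sum. This gives (12). To obtain Theorem 2 along that route, one must then find the equality condition for every pair of layers, merge the two chains of spectral subspaces into one, and construct a basis adapted to the merged chain. In Lemma 1, the double expansion is replaced by the single step (7), and the analysis of the chains is replaced by one inclusion of ranges. Distinct and repeated eigenvalues are handled alike. The tools of the other proofs mentioned in Section I (majorization, doubly stochastic matrices, extreme points, and optimization over the unitary group) are not used.

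*Example 1:* The common ordering in (6) matters. Let $\mathbf C_{\tilde Y}=\operatorname{diag}(4,1)$ and $\hat{\mathbf C}_{\tilde Y}=\operatorname{diag}(1,4)$. These matrices commute and $\hat{\mathbf D}=\mathbf D$, but (4) fails. Here $s_{11}=s_{22}=2$, so bound (8) equals 2, whereas bound (9) equals 0.

## IV. Small-Error Analysis

For square mixtures with distinct covariance eigenvalues, [1, Th. 3] gives a first-order form of the bound. It is derived there from second-order expansions of a matrix square root and of an SVD. The following argument needs neither expansion and allows repeated eigenvalues. The constant $\beta$ and the Lyapunov equation below are familiar from the Riemannian description of the Bures–Wasserstein distance [3, Sec. 4].

*Theorem 3:* Let $I=J$ and $\hat{\mathbf C}_{\tilde Y}=\mathbf C_{\tilde Y}+\epsilon\mathbf C$, with $\mathbf C$ a fixed Hermitian matrix and $\epsilon$ real. Put $\tilde{\mathbf C}=\mathbf E^H\mathbf C\mathbf E$. As $\epsilon\to0$,

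$$\min_{\hat{\mathbf Q}}\|\mathbf M-\hat{\mathbf M}\|=|\epsilon|\beta+O(\epsilon^2) \tag{14}$$

in which

$$\beta=\frac1{\sqrt2}\Bigg(\sum_{ij}\frac{|\tilde c_{ij}|^2}{d_{ii}^2+d_{jj}^2}\Bigg)^{1/2}\geqslant\frac12\Bigg(\sum_i\frac{\tilde c_{ii}^2}{d_{ii}^2}\Bigg)^{1/2}. \tag{15}$$

*Proof:* Inequality (15) follows by dropping the terms with $i\neq j$. For small $\epsilon$, the matrix $\hat{\mathbf C}_{\tilde Y}$ is positive definite, and the estimates $\hat{\mathbf M}$ in (3) are exactly its $J\times J$ square roots. The case $\mathbf C=\mathbf 0$ is then trivial, so assume $\beta>0$.

Define the Hermitian matrix $\mathbf L$ by $(\mathbf E^H\mathbf L\mathbf E)_{ij}=\tilde c_{ij}/(d_{ii}^2+d_{jj}^2)$. It satisfies

$$\mathbf L\mathbf C_{\tilde Y}+\mathbf C_{\tilde Y}\mathbf L=\mathbf C,\qquad 2\|\mathbf L\mathbf M\|^2=\operatorname{trace}(\mathbf L\mathbf C)=2\beta^2.$$

The Hermitian part of $(\hat{\mathbf M}+\mathbf M)(\hat{\mathbf M}-\mathbf M)^H$ is $\epsilon\mathbf C$. Hence

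$$2|\epsilon|\beta^2=\left|\operatorname{Re}\operatorname{trace}\big(\mathbf L(\hat{\mathbf M}+\mathbf M)(\hat{\mathbf M}-\mathbf M)^H\big)\right|\leqslant(\|\mathbf L\hat{\mathbf M}\|+\beta)\,\|\hat{\mathbf M}-\mathbf M\|.$$

Since $\|\mathbf L\hat{\mathbf M}\|^2=\beta^2+\epsilon\operatorname{trace}(\mathbf L\mathbf C\mathbf L)$ for every $\hat{\mathbf Q}$, the minimum is at least $|\epsilon|\beta+O(\epsilon^2)$.

For the reverse inequality, put $\mathbf K=\mathbf M^{-1}\mathbf L\mathbf M$, so that $\mathbf M(\mathbf K+\mathbf K^H)\mathbf M^H=\mathbf C$. Using the positive definite root, let

$$\hat{\mathbf M}=\mathbf M\big(\mathbf I+\epsilon(\mathbf K+\mathbf K^H)\big)^{1/2}\exp\big(\epsilon(\mathbf K-\mathbf K^H)/2\big).$$

The last factor is unitary, so this is a square root of $\hat{\mathbf C}_{\tilde Y}$. It equals $\mathbf M+\epsilon\mathbf L\mathbf M+O(\epsilon^2)$, which completes the proof of (14). ∎

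## V. Conclusion

We have proved the prewhitening-induced bound of [1], with its attainment and its equality conditions, under the original assumptions: a full column rank mixing matrix and a correctly estimated number of sources. The singular value inequality quoted in [1] and its equality case both follow from one induction, in which the nonzero eigenvalues of the matrix of larger rank are lowered until its rank drops. For square mixtures, the first-order lower bound follows from a Lyapunov equation and the Cauchy–Schwarz inequality.
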